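\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E_\omega}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D_h}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ks}{\kappa_{\mathrm{stab}}}
\newcommand{\kssm}{\kappa_{\mathrm{stab}}^{\mathrm{SSM}}}

\title[A short convergence proof for ensemble mirror descent]
{A short convergence proof for mirror descent in ensemble control and state-space models}
\author{Claude}
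\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feng and Lu treat the training of continuous-time state-space models as an
ensemble control problem. They prove that Bregman mirror descent converges at
rate $O(1/k)$ when the regularization equals an explicit threshold $\ks$, and
geometrically above it. We give a short, self-contained proof of this theorem,
with the same hypotheses and constants and including existence and uniqueness of
minimizers. Subtracting a total time derivative from the running cost reduces the
analysis to one Taylor expansion. The state equation is never linearized, and no
stability estimate for the adjoint or for the Hamiltonian gradient is needed. The
threshold that comes out is strictly below $\ks$ whenever the dynamics depend on
the control. In that case the minimizer is unique and convergence is geometric at
$\ks$ as well.
\end{abstract}

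\maketitle

\section{Introduction}

A state-space model (SSM) maps an input signal to an output through a hidden
state that obeys a linear differential equation. Such models underlie the
sequence architectures S4 \cite{S4} and Mamba \cite{Mamba}. Since one parameter
path must serve all inputs, training is a problem of ensemble control, in which a
single control steers a whole family of systems.

Feng and Lu \cite{FL} develop this point of view for an objective $J^\tau$ with
regularization weight $\tau$. Their main result is a convergence theorem for
mirror descent, stated for general ensembles \cite[Theorem~4.3]{FL} and for SSMs
\cite[Theorem~5.1]{FL}. It involves an explicit constant $\ks$ and a stepsize
condition. If $\tau=\ks$, a minimizer exists and the objective gap is $O(1/k)$.
If $\tau>\ks$, the minimizer is unique and the iterates converge geometrically.

Most of the work in \cite{FL} goes into a two-sided bound on the curvature of
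$J^\tau$. The authors linearize the state equation and estimate the error to
obtain the first variation. They then compare the adjoints of two controls, prove
that the Hamiltonian gradient is Lipschitz, and integrate the first variation
along a segment of controls.

The proof given here differs in three ways. First, it takes none of those four
steps. For a fixed control $u$ with adjoint $p$, we subtract the time derivative
of $p\cdot x$ from the running cost and compensate in the terminal cost. The new
costs are stationary in $x$ along the trajectory of $u$, so Taylor's formula gives
the first variation and both curvature bounds together
(Theorem~\ref{thm:curv}). Second, one chain of inequalities gives energy
dissipation, both rates and uniqueness (Theorem~\ref{thm:main}). The preliminary
lemmas need neither a measurable selection theorem nor continuation of local
solutions. Third, the computation produces a constant $\kappa_0\le\ks$, and the
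inequality is strict whenever the dynamics depend on the control. The critical
case of \cite{FL} is then part of the geometric case
(Corollary~\ref{cor:crit}), and even weak compactness can be avoided
(Remark~\ref{rem:cauchy}).

Section~\ref{sec:form} states the two problems, and Section~\ref{sec:alg} defines
the algorithm. The general theorem is proved in Section~\ref{sec:conv} and applied
to SSMs in Section~\ref{sec:ssm}. No result of \cite{FL} or of the works discussed
next is assumed.

\subsection*{Related Work}

Kerimkulov, \v Si\v ska, Szpruch and Zhang \cite{KSSZ} analyze mirror descent for
stochastic control through relative smoothness and relative convexity. Feng and Lu
treat a single deterministic system in a second paper \cite{FL2}. There the upper
curvature bound again comes from adjoint stability and integration along a
segment, while the lower bound assumes a concave Hamiltonian. The Lipschitz
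estimate in our Lemma~\ref{lem:step} is a standard one, which they use in
\cite[Lemma~3]{FL2}.

Comparing the costs of two controls through the adjoint of only one of them is
classical. It is the basis of Rozonoer's increment formula \cite{Roz} and of
Mangasarian's sufficiency theorem \cite{Man}. Li, Chen, Tai and E
\cite[Section~3.2]{LCTE} give an estimate of this type for deep learning.
Modifying a cost by a total derivative is the device of Carath\'eodory and Krotov;
see \cite{Kro}.

The closest work is that of Frikha and Haouas \cite{FH} on mean-field control with
measure-valued controls. They base both curvature bounds on an exact increment
identity \cite[Proposition~2.2]{FH}, which corresponds to subtracting two
instances of \eqref{eq:gauge} below. The use of such an identity for mirror
descent is therefore not new here. Their hypotheses are global in the state and
include the existence of the iterates, and their results are not formulated in
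terms of $\ks$. We add the explicit remainder estimate that reaches and improves
this threshold, its consequences for the critical case, and a short treatment of
the remaining assertions of \cite{FL}.

The passage from curvature bounds to rates follows the standard three-point
argument \cite{CT,BBT,LFN}, in the form used by Lu, Freund and Nesterov
\cite[Section~3.1]{LFN}.

\begin{notation}
We write $|\cdot|$ for Euclidean norms and $\op{\cdot}$ for operator norms of
linear and multilinear maps, with matrix values also measured in operator norm.
The inner product and norm of $L^2(0,T;\R^m)$ are $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|_{L^2}$. Gronwall's inequality is used in this form: if $\phi$ is
continuous, $a$ is nondecreasing, $c\ge0$ and
$\phi(t)\le a(t)+c\int_0^t\phi(s)\dd s$ on $[0,T]$, then $\phi(t)\le a(t)e^{ct}$.
\end{notation}

\section{SSM Training and the Ensemble Control Problem}\label{sec:form}

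Throughout, $T>0$, $\tau\ge0$, and $U\subset\R^m$ is compact and convex with
nonempty interior. The set $\cU$ of controls consists of the measurable maps
$[0,T]\to U$. Uniqueness of a minimizer is understood up to equality almost
everywhere.

\subsection{The SSM objective}

Given a target map $\mathcal F$ and a matrix $C\in\R^{d'\times n}$, the training
problem is to minimize
\begin{equation}\label{eq:ssm}
J^\tau[u]=\int_0^T\E|Cx^u(t,\omega)-\mathcal F[\omega](t)|^2\dd t
+\frac\tau2\|u\|_{L^2}^2
\end{equation}
over $\cU$, where
\[
\dot x^u=A(t,\omega;u(t))\,x^u+B(t,\omega;u(t)),\qquad
x^u(0,\omega)=x_0(\omega).
\]

\begin{assumption}[SSM data]\label{ass:ssm}\leavevmode
\begin{enumerate}
\item The input $\omega$ is drawn from a Borel probability measure on a compact
set $\Omega\subset C([0,T];\R^d)$. The maps $x_0:\Omega\to\R^n$ and
$\mathcal F:\Omega\to C([0,T];\R^{d'})$ are continuous. Put
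$M_{\mathcal F}:=\sup_\omega\|\mathcal F[\omega]\|_\infty$.
\item The coefficients $A$ and $B$ are continuous on $[0,T]\times\Omega\times U$,
with $\op A\le M_A$ and $|B|\le M_B$.
\item As functions of $\theta$, they have $C^2$ extensions to a fixed open
neighborhood of $U$. The suprema $G_A,G_B,H_A,H_B$ of $\op{D_\theta A}$,
$\op{D_\theta B}$, $\op{D_\theta^2A}$, $\op{D_\theta^2B}$ over
$[0,T]\times\Omega\times U$ are finite.
\end{enumerate}
\end{assumption}

\subsection{The general ensemble objective}

Now let $\Omega$ be any probability space. The state and the objective are
\begin{gather}
\dot x^u=b(t,x^u,u(t),\omega),\qquad x^u(0,\omega)=x_0(\omega),
\label{eq:state}\\
J^\tau[u]=\E\Bigl[\int_0^Tf(t,x^u,u(t),\omega)\dd t+g(x^u(T,\omega),\omega)\Bigr]
+\tau\int_0^Th(u(t))\dd t.\label{eq:J}
\end{gather}
The Bregman divergence of $h$ and its time integral are
\[
D_h(\vartheta\mid\theta):=h(\vartheta)-h(\theta)
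-\nabla h(\theta)\cdot(\vartheta-\theta),\qquad
\cD[v\mid u]:=\int_0^TD_h(v(t)\mid u(t))\dd t.
\]

\begin{assumption}[Ensemble data]\label{ass:gen}
The following hold for some open set $\mathcal O\supset U$.
\begin{enumerate}
\item The initial state $x_0$ is bounded and measurable.
\item The maps $b,f,g$ are measurable in $(t,\omega)$ for each
$(x,\theta)\in\R^n\times U$, and are $C^2$ in
$(x,\theta)\in\R^n\times\mathcal O$ for each $(t,\omega)$.
\item There are $c_0,c_1\ge0$ with $|b|\le c_0+c_1|x|$ for $\theta\in U$. For
every $R$, the functions $f,g$ and the first and second $(x,\theta)$-derivatives
of $b,f,g$ are bounded on $[0,T]\times\{|x|\le R\}\times U\times\Omega$.
\item The function $h$ is $C^2$ on $\mathcal O$, and there is $\sigma_h>0$ with
$D_h(\vartheta\mid\theta)\ge\frac{\sigma_h}2|\vartheta-\theta|^2$ on $U\times U$.
\end{enumerate}
\end{assumption}

These conditions are contained in Assumptions~2.2 and~3.1 of \cite{FL}. Set
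\[
M_X:=(\|x_0\|_\infty+c_0T)e^{c_1T}.
\]
On $[0,T]\times\{|x|\le M_X\}\times U\times\Omega$, fix bounds
\begin{gather*}
\op{D_xb}\le B_x,\quad \op{D_\theta b}\le B_\theta,\quad
|\nabla_xf|\le F_x,\quad |\nabla_xg|\le G_x,\quad \op{\nabla_x^2g}\le L_g,\\
\op{D_iD_jb}\le L^b_{ij},\qquad \op{D_iD_jf}\le L^f_{ij},\qquad
ij\in\{xx,x\theta,\theta\theta\}.
\end{gather*}
They may be the suprema or any larger numbers. By symmetry of second derivatives,
the bounds with index $x\theta$ also serve for $\theta x$. Finally, set
\begin{equation}\label{eq:const}
M_P:=(G_x+TF_x)e^{B_xT},\qquad K_X:=B_\theta e^{B_xT},\qquad
\Lambda_{ij}:=M_PL^b_{ij}+L^f_{ij}.
\end{equation}

\section{The Adjoint Equation and Mirror Descent}\label{sec:alg}

Assumption~\ref{ass:gen} is in force in this section and the next.

\subsection{State, adjoint and gradient}

For $u\in\cU$, define the adjoint $p^u$ and the function $G[u]$ by
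\begin{gather}
\dot p^u=-(D_xb)^\top p^u+\nabla_xf,\qquad
p^u(T,\omega)=-\nabla_xg(x^u(T,\omega),\omega),\label{eq:adj}\\
G[u](t):=\E\bigl[\nabla_\theta f-(D_\theta b)^\top p^u\bigr]+\tau\nabla h(u(t)),
\label{eq:G}
\end{gather}
where the derivatives of $b$ and $f$ are evaluated at
$(t,x^u(t,\omega),u(t),\omega)$.

\begin{lemma}[Well-posedness]\label{lem:wp}
For each $u\in\cU$ and $\omega\in\Omega$, equations \eqref{eq:state} and
\eqref{eq:adj} have unique absolutely continuous solutions. They are measurable in
$(t,\omega)$ and satisfy $|x^u|\le M_X$ and $|p^u|\le M_P$. The integrands in
\eqref{eq:J} and \eqref{eq:G} are measurable and uniformly bounded. In particular,
$J^\tau$ is bounded on $\cU$ and $G[u]\in L^2(0,T;\R^m)$.
\end{lemma}

The proof, by Picard iteration, is in Appendix~\ref{app:wp}. The derivative bounds
allow differentiation under the expectation. Hence $-G[u](t)$ is the gradient at
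$\theta=u(t)$ of the ensemble Hamiltonian
\[
\theta\longmapsto
\E\bigl[p^u\cdot b(t,x^u,\theta,\omega)-f(t,x^u,\theta,\omega)\bigr]
-\tau h(\theta),
\]
and the iteration below is Algorithm~1 of \cite{FL}.

\subsection{The mirror step}

Fix $\lambda>0$ and $u^{(0)}\in\cU$. Mirror descent sets
$u^{(k+1)}:=(u^{(k)})^+$, where
\begin{equation}\label{eq:step}
u^+(t):=\operatorname*{arg\,min}_{\theta\in U}
\bigl\{G[u](t)\cdot(\theta-u(t))+\lambda D_h(\theta\mid u(t))\bigr\}.
\end{equation}
The corresponding model of the objective at $u$ is
\[
\Phi_u[v]:=J^\tau[u]+\langle G[u],v-u\rangle+\lambda\cD[v\mid u].
\]

\begin{lemma}[Mirror step]\label{lem:step}
For each $u\in\cU$, formula \eqref{eq:step} defines a unique $u^+\in\cU$, and
\[
\Phi_u[u^+]\le\Phi_u[v]-\lambda\cD[v\mid u^+]\qquad\text{for all }v\in\cU.
\]
\end{lemma}

\begin{proof}
For $y\in\R^m$, let $\vartheta$ minimize $\phi_y(\theta):=h(\theta)-y\cdot\theta$
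over the compact convex set $U$. Then
\begin{equation}\label{eq:opt}
\phi_y(\theta)-\phi_y(\vartheta)-D_h(\theta\mid\vartheta)
=\nabla\phi_y(\vartheta)\cdot(\theta-\vartheta)\ge0,\qquad\theta\in U.
\end{equation}
If $\vartheta'$ minimizes $\phi_{y'}$, adding two instances of \eqref{eq:opt} gives
$\sigma_h|\vartheta-\vartheta'|^2\le(y-y')\cdot(\vartheta-\vartheta')$. So the
minimizer is unique and is a Lipschitz function of $y$. Up to a constant,
\eqref{eq:step} minimizes $\lambda\phi_y$ with
$y=\nabla h(u(t))-G[u](t)/\lambda$. Hence $u^+$ is measurable, and the inequality
follows by integrating \eqref{eq:opt} with $\theta=v(t)$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Two-sided curvature from one Taylor expansion}

Our curvature constant is
\begin{equation}\label{eq:k0}
\kappa_0:=\frac{\Lambda_{\theta\theta}
+TK_X\bigl(\Lambda_{x\theta}+(L_g+T\Lambda_{xx})K_X\bigr)}{\sigma_h}.
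\end{equation}
The constant of \cite{FL} is $\ks:=C_H(C_x+C_p+1)/\sigma_h$, where
\[
C_x:=TK_X,\qquad
C_p:=Te^{B_xT}\bigl(\Lambda_{x\theta}+(L_g+T\Lambda_{xx})K_X\bigr),\qquad
C_H:=\max\{\Lambda_{x\theta},B_\theta,\Lambda_{\theta\theta}\}.
\]
Since $\sigma_h\kappa_0=\Lambda_{\theta\theta}+B_\theta C_p\le C_H(1+C_p)$, we have
\begin{equation}\label{eq:compare}
0\le\kappa_0\le\ks-\frac{C_HC_x}{\sigma_h}\le\ks.
\end{equation}

\begin{theorem}[Expansion of the objective]\label{thm:curv}
For all $u,v\in\cU$,
\begin{equation}\label{eq:curv}
\bigl|J^\tau[v]-J^\tau[u]-\langle G[u],v-u\rangle-\tau\cD[v\mid u]\bigr|
\le\frac{\sigma_h\kappa_0}2\|v-u\|_{L^2}^2\le\kappa_0\cD[v\mid u].
\end{equation}
\end{theorem}

\begin{proof}
The second inequality is Assumption~\ref{ass:gen}(4). In the first, the terms
containing $\tau$ cancel by the definition of $\cD$, so we take $\tau=0$.

Fix $\omega$ and drop it from the notation. Put $p:=p^u$ and
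\[
\ell(t,x,\theta):=f(t,x,\theta)-p(t)\cdot b(t,x,\theta)-\dot p(t)\cdot x,\qquad
\gamma(x):=g(x)+p(T)\cdot x.
\]
For $w\in\cU$, let $j[w]$ be the cost in square brackets in \eqref{eq:J}.
Integrating the time derivative of $p\cdot x^w$ shows that
\begin{equation}\label{eq:gauge}
j[w]=\int_0^T\ell(t,x^w,w)\dd t+\gamma(x^w(T))-p(0)\cdot x_0 .
\end{equation}
The last term does not depend on $w$, and \eqref{eq:adj} says exactly that
\[
\nabla_x\ell(t,x^u,u)=0\quad\text{for a.e. }t,\qquad\nabla\gamma(x^u(T))=0.
\]
On the convex set $\{|x|\le M_X\}\times U$, the second derivatives of $\ell$ and
$\gamma$ are bounded by $\Lambda_{ij}$ and $L_g$. Write $\delta u:=v-u$,
$\delta x:=x^v-x^u$ and
\[
r:=j[v]-j[u]-\int_0^T\nabla_\theta\ell(t,x^u,u)\cdot\delta u\dd t.
\]
Taylor's formula applied to \eqref{eq:gauge} gives
\[
2|r|\le L_g|\delta x(T)|^2+\int_0^T\bigl(\Lambda_{xx}|\delta x|^2
+2\Lambda_{x\theta}|\delta x||\delta u|
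+\Lambda_{\theta\theta}|\delta u|^2\bigr)\dd t.
\]

Let $\rho(t):=\int_0^t|\delta u|\dd s$. By \eqref{eq:state},
$|\delta x(t)|\le B_\theta\rho(t)+B_x\int_0^t|\delta x|\dd s$, so
$|\delta x|\le K_X\rho$ by Gronwall's inequality. Moreover $\rho\le\rho(T)$, and
$\int_0^T2\rho|\delta u|\dd t=\rho(T)^2\le T\|\delta u\|_{L^2}^2$. Therefore
\[
2|r|\le\bigl(L_gK_X^2+T\Lambda_{xx}K_X^2+\Lambda_{x\theta}K_X\bigr)\rho(T)^2
+\Lambda_{\theta\theta}\|\delta u\|_{L^2}^2
\le\sigma_h\kappa_0\|\delta u\|_{L^2}^2 .
\]
This bound does not depend on $\omega$. By \eqref{eq:G} and Fubini's theorem,
$\E r=J^0[v]-J^0[u]-\langle G[u],v-u\rangle$, which proves \eqref{eq:curv}.
\end{proof}

\begin{remark}[First variation]
Replace $v$ by $u+\varepsilon(v-u)$ in \eqref{eq:curv}. Since $h$ is $C^2$, the
divergence is $O(\varepsilon^2)$. So the one-sided derivative of $J^\tau$ at $u$ in
the direction $v-u$ exists and equals $\langle G[u],v-u\rangle$. In view of
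\eqref{eq:compare}, Theorem~\ref{thm:curv} thus contains both Lemma~3.4 and
Theorem~4.1 of \cite{FL}.
\end{remark}

\subsection{Dissipation, minimizers and rates}

By \eqref{eq:compare}, the next theorem applies with $\kappa=\ks$. That choice
gives Proposition~4.1 and Theorems~4.2 and~4.3 of \cite{FL}.

\begin{theorem}[Convergence of mirror descent]\label{thm:main}
Let Assumption~\ref{ass:gen} hold. Let $\kappa\ge\kappa_0$, let $\lambda>0$ satisfy
$\lambda\ge\tau+\kappa$, and put $q:=1-(\tau-\kappa)/\lambda$.
\begin{enumerate}
\item For every $k\ge0$,
\[
J^\tau[u^{(k)}]-J^\tau[u^{(k+1)}]
\ge(\lambda-\tau-\kappa)\cD[u^{(k+1)}\mid u^{(k)}]\ge0.
\]
If $\lambda>\tau+\kappa$, then $\cD[u^{(k+1)}\mid u^{(k)}]\to0$.
\item If $\tau\ge\kappa$, then $J^\tau$ has a minimizer in $\cU$, and
\[
J^\tau[u^{(k)}]-J^\tau[v]\le\frac\lambda k\,\cD[v\mid u^{(0)}]
\qquad\text{for all }v\in\cU,\ k\ge1.
\]
\item If $\tau>\kappa$, then $0\le q<1$, the minimizer $u^\star$ is unique, and
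for $k\ge1$,
\[
\cD[u^\star\mid u^{(k)}]\le q^k\cD[u^\star\mid u^{(0)}],\qquad
0\le J^\tau[u^{(k)}]-J^\tau[u^\star]\le\lambda q^k\cD[u^\star\mid u^{(0)}].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u,v\in\cU$. Applying \eqref{eq:curv}, Lemma~\ref{lem:step} and
\eqref{eq:curv} again, we get
\begin{equation}\label{eq:chain}
\begin{aligned}
J^\tau[u^+]+(\lambda-\tau-\kappa)\cD[u^+\mid u]
&\le\Phi_u[u^+]\le\Phi_u[v]-\lambda\cD[v\mid u^+]\\
&\le J^\tau[v]+\lambda q\,\cD[v\mid u]-\lambda\cD[v\mid u^+].
\end{aligned}
\end{equation}
In terms of $e_k:=J^\tau[u^{(k)}]-J^\tau[v]$ and $d_k:=\cD[v\mid u^{(k)}]$, this
implies
\begin{equation}\label{eq:rec}
e_{k+1}+\lambda d_{k+1}\le\lambda q\,d_k.
\end{equation}

(1) Take $v=u=u^{(k)}$ in \eqref{eq:chain}. The limit follows because the
sequence $J^\tau[u^{(k)}]$ is nonincreasing and bounded.

(2) Here $q\le1$, and $e_k$ is nonincreasing by (1). Summing \eqref{eq:rec} gives
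$ke_k\le e_1+\dots+e_k\le\lambda d_0$. For existence, \eqref{eq:curv} and
$\tau\ge\kappa_0$ show that
\[
J^\tau[v]=\max_{u\in\cU}\bigl\{J^\tau[u]+\langle G[u],v-u\rangle\bigr\},
\qquad v\in\cU,
\]
with the maximum attained at $u=v$. As a supremum of continuous affine functions,
$J^\tau$ is weakly lower semicontinuous on $\cU$. The set $\cU$ is closed, bounded
and convex in the Hilbert space $L^2(0,T;\R^m)$, hence weakly compact. So $J^\tau$
attains its minimum.

(3) We have $0\le q<1$ because $0<\tau-\kappa\le\lambda$. Let $v$ be any
minimizer. Then $e_k\ge0$, so \eqref{eq:rec} gives $d_k\le q^kd_0$ and
$e_k\le\lambda q\,d_{k-1}\le\lambda q^kd_0$. In particular, every minimizer is the
$L^2$ limit of the same sequence $u^{(k)}$, so there is only one.
\end{proof}

\subsection{The critical value}

The proof of the general theorem is complete. The slack in \eqref{eq:compare}
gives more at $\tau=\ks$, where \cite{FL} obtains existence and the rate $O(1/k)$.

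\begin{corollary}\label{cor:crit}
Suppose that $B_\theta>0$, $\tau=\ks$ and $\lambda\ge\tau+\ks$. Then the minimizer
is unique, and the estimates of Theorem~\ref{thm:main}(3) hold with
$q=1-C_HC_x/(\sigma_h\lambda)<1$.
\end{corollary}

\begin{proof}
We have $C_HC_x\ge TB_\theta^2>0$. Apply Theorem~\ref{thm:main}(3) with
$\kappa=\ks-C_HC_x/\sigma_h$, which \eqref{eq:compare} permits.
\end{proof}

The hypothesis $B_\theta>0$ cannot be omitted. For $b=0$, $g=0$ and
$-f=h=|\theta|^2/2$, the exact suprema give $\kappa_0=\ks=1$, while $J^1\equiv0$.

\begin{remark}[Existence without weak compactness]\label{rem:cauchy}
If $\tau>\kappa$, as in the proof of Corollary~\ref{cor:crit}, then \eqref{eq:rec}
also constructs the minimizer. Take $v=u^{(N)}$. Then $e_k\ge0$ for $k\le N$, so
\[
\cD[u^{(N)}\mid u^{(k)}]\le q^k\,T\max_{U\times U}D_h,\qquad k\le N.
\]
Thus the iterates are Cauchy in $L^2$ and have a limit $u^\star\in\cU$. By
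\eqref{eq:curv},
$J^\tau[u^{(k)}]\ge J^\tau[u^\star]+\langle G[u^\star],u^{(k)}-u^\star\rangle$, so
the nonincreasing sequence $J^\tau[u^{(k)}]$ is bounded below by
$J^\tau[u^\star]$. Any $v$ with $J^\tau[v]\le J^\tau[u^\star]$ therefore has
$e_k\ge0$ for all $k$. This forces $d_k\to0$, that is, $v=u^\star$.
\end{remark}

\section{Consequences for SSM Training}\label{sec:ssm}

\subsection{Explicit constants}

Problem \eqref{eq:ssm} is the case $b=Ax+B$, $f=|Cx-\mathcal F[\omega](t)|^2$,
$g=0$, $h=|\theta|^2/2$. Under Assumption~\ref{ass:ssm}, these maps are continuous
in $(t,\omega)$ and $C^2$ in $(x,\theta)$, and they and their derivatives up to
order two are bounded for bounded $x$ and $\theta\in U$. So
Assumption~\ref{ass:gen} holds with $c_0=M_B$, $c_1=M_A$ and $\sigma_h=1$. Direct
differentiation allows the choices
\begin{gather*}
M_X=(\|x_0\|_\infty+TM_B)e^{M_AT},\qquad B_x=M_A,\qquad B_\theta=G_AM_X+G_B,\\
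F_x=2\op C(\op CM_X+M_{\mathcal F}),\qquad G_x=L_g=0,\qquad M_P=TF_xe^{M_AT},\\
\Lambda_{xx}=2\op C^2,\qquad\Lambda_{x\theta}=M_PG_A,\qquad
\Lambda_{\theta\theta}=M_P(H_AM_X+H_B).
\end{gather*}
With $K_X=B_\theta e^{M_AT}$ and $C_p=Te^{M_AT}(M_PG_A+2\op C^2TK_X)$, the two
thresholds become
\begin{align*}
\kappa_0^{\mathrm{SSM}}&=M_P(H_AM_X+H_B)+(G_AM_X+G_B)\,C_p,\\
\kssm&=\max\{M_PG_A,\ G_AM_X+G_B,\ M_P(H_AM_X+H_B)\}\,(TK_X+C_p+1).
\end{align*}
The second is the constant of \cite[Section~5]{FL}.

\subsection{Projected gradient descent}

Here $\cD[v\mid u]=\frac12\|v-u\|_{L^2}^2$. Completing the square turns
\eqref{eq:step} into
\begin{equation}\label{eq:pgd}
u^{(k+1)}(t)=P_U\bigl(u^{(k)}(t)-\lambda^{-1}G[u^{(k)}](t)\bigr),
\end{equation}
where $P_U$ is the nearest-point projection onto $U$. The case $\kappa=\kssm$ of
the following result is \cite[Theorem~5.1]{FL}. The matrix $C$ is arbitrary.

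\begin{theorem}[Convergence for SSMs]\label{thm:ssm}
Let Assumption~\ref{ass:ssm} hold, and let $\kappa\ge\kappa_0^{\mathrm{SSM}}$, for
instance $\kappa=\kssm$. Let $\lambda>0$ satisfy $\lambda\ge\tau+\kappa$, and put
$q:=1-(\tau-\kappa)/\lambda$. The iterates \eqref{eq:pgd} satisfy
\[
J^\tau[u^{(k)}]-J^\tau[u^{(k+1)}]
\ge\frac{\lambda-\tau-\kappa}2\|u^{(k+1)}-u^{(k)}\|_{L^2}^2 .
\]
\begin{enumerate}
\item If $\tau\ge\kappa$, a minimizer exists, and for every minimizer $u^\star$ and
$k\ge1$,
\[
0\le J^\tau[u^{(k)}]-J^\tau[u^\star]
\le\frac\lambda{2k}\|u^{(0)}-u^\star\|_{L^2}^2 .
\]
\item If $\tau>\kappa$, then $0\le q<1$, the minimizer is unique, and for $k\ge1$,
\[
\|u^{(k)}-u^\star\|_{L^2}^2\le q^k\|u^{(0)}-u^\star\|_{L^2}^2,\qquad
J^\tau[u^{(k)}]-J^\tau[u^\star]\le\frac\lambda2q^k\|u^{(0)}-u^\star\|_{L^2}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
This is Theorem~\ref{thm:main} with the constants above. The choice
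$\kappa=\kssm$ is allowed by \eqref{eq:compare}.
\end{proof}

\begin{remark}[The critical regularization for SSMs]
Let $\tau=\kssm$. If $G_AM_X+G_B>0$, Corollary~\ref{cor:crit} gives a unique
minimizer and geometric convergence. Otherwise $K_X=0$, so the state does not
depend on the control and $J^\tau[u]$ is a constant plus
$\frac\tau2\|u\|_{L^2}^2$. Thus the minimizer at the critical value is unique
unless $J^\tau$ is constant.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:wp}}\label{app:wp}

\begin{proof}
The maps $b,f,g$ and their first derivatives are continuous in
$(x,\theta)\in\R^n\times U$ and measurable in $(t,\omega)$. For the derivatives,
measurability follows from difference quotients when $\theta$ is interior to $U$,
and then by continuity, since $U$ is the closure of its interior. Substituting
measurable functions of $(t,\omega)$ for $(x,\theta)$ in any of these maps gives a
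measurable function. This is clear for simple functions and follows in general by
pointwise approximation.

Suppose that $a(t,z,\omega)$ is measurable in $(t,\omega)$, $L$-Lipschitz in $z$,
and bounded at $z=0$, and that $z_0(\omega)$ is bounded and measurable. The Picard
iterates
\[
z_{i+1}(t,\omega):=z_0(\omega)+\int_0^ta(s,z_i(s,\omega),\omega)\dd s
\]
are bounded, and are jointly measurable by Fubini's theorem. By induction,
$|z_{i+1}-z_i|\le\|z_1-z_0\|_\infty(Lt)^i/i!$. So they converge uniformly on
$[0,T]\times\Omega$ to a measurable solution of $\dot z=a(t,z,\omega)$,
$z(0)=z_0$. For each $\omega$ it is unique by Gronwall's inequality.

Apply this to $a(t,z,\omega)=b(t,\Pi z,u(t),\omega)$ and $z_0=x_0$, where $\Pi$ is
the nearest-point projection onto the ball $\{|x|\le M_X\}$. This drift is
$B_x$-Lipschitz and, like $b$, is bounded by $c_0+c_1|z|$. By Gronwall's
inequality, every solution starting from $x_0$ with either drift stays in the ball,
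where the two drifts agree. The two equations therefore have the same solutions,
which proves the claims about $x^u$.

After time reversal, \eqref{eq:adj} is a linear equation with bounded measurable
data, so the same Picard argument applies. Gronwall's inequality turns
$|p^u(t)|\le G_x+TF_x+B_x\int_t^T|p^u|\dd s$ into $|p^u|\le M_P$. The integrands in
\eqref{eq:J} and \eqref{eq:G} are now measurable by the first paragraph and
uniformly bounded by Assumption~\ref{ass:gen}. Fubini's theorem gives the
measurability of $G[u]$.
\end{proof}

\end{document}
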